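# A SHORT CONVERGENCE PROOF FOR A MODIFIED ε-ACTIVE SET ALGORITHM FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an erratum, Fukushima and Tseng added an identification step to their $\epsilon$-active set algorithm and derived a convergence theorem, largely by reference to their earlier analysis. We give a short, self-contained proof for an explicit formulation of the algorithm, supplying the rules that the erratum does not reprint. Under a uniform LICQ, a local error bound, and a regularity condition that holds for bounded iterates, cluster points along the subsequences treated in their proof are B-stationary. An example shows that, in this formulation, the conclusion can fail for the whole sequence. For a quadratic objective and zero tolerances, a B-stationary point is reached in finitely many iterations.

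**Key words.** MPEC, B-stationary point, active set identification, error bound

**AMS subject classifications.** 65K05, 90C30, 90C33

## 1. Introduction

Fukushima and Tseng [4, 5] studied an $\epsilon$-active set algorithm for the mathematical program with equilibrium constraints (MPEC)

$$
\begin{aligned}
&\text{minimize} && f(z)\\
&\text{subject to} && G_i(z)\ge 0,\quad H_i(z)\ge 0,\quad G_i(z)H_i(z)=0,\qquad i=1,\dots,m,
\end{aligned}
\tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$ continuously differentiable and $G_i,H_i$ affine. As in [5, Section 2], ordinary linear constraints are left out. The erratum [5] adds a step based on the identification technique of Facchinei, Fischer, and Kanzow [3]. Its Theorem 2.1 asserts that cluster points are B-stationary under a uniform linear independence constraint qualification (LICQ) and an error bound. Later work on computing B-stationary points, such as [2, 7, 9], concerns other algorithms, and we know of no other proof of this theorem.

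The proof in [5] distinguishes whether the multiplier tolerance tends to zero, and then whether the new step is taken infinitely often. It refers to [4] for the descent analysis and for the quadratic case. We organize the argument around one fact: *the largest sign violation among the biactive multipliers tends to zero along the whole sequence.* One passage to the limit then serves all cases. It also covers iterations in which the new step is followed by the release of a constraint, where the sign estimate [5, Eq. (2)] is unavailable. The exact description of the enlarged active sets in [5, footnotes 4 and 5] is not needed, and the quadratic case reduces to one identity. The only result we quote is Hoffman's bound [6].

The ingredients are known. The identification argument comes from [3, 5], and inequality (10) with its summable error comes from [4, 5]. The line search estimate is standard [1]. The quadratic case uses the idea behind the finiteness of the set of stationary values of a quadratic program; see Luo and Tseng [8].

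Two qualifications concern the statement proved.

First, [5] does not reprint the line search, the tolerance updates, or assumptions A1–A3 of [4], and the text of [4] was not available to us. We therefore specify rules and hypotheses in full, leaving many choices free. Our theorem is about this formulation, which we have not checked against [4]. The identification step is that of [5].

Second, when the new step is taken finitely often, [5, Thm. 2.1(a)] is worded for the whole sequence of iterates. Its proof treats only the subsequence indexed by the set $\mathcal K'$ below. We prove B-stationarity along $\mathcal K'$ and M-stationarity along the whole sequence. The closing example shows that, for the algorithm stated here, the whole-sequence claim of B-stationarity is false.

## 2. The modified algorithm and its convergence

Put $c_i:=G_i$ and $c_{-i}:=H_i$, so that the constraints are indexed by $j\in\{\pm1,\dots,\pm m\}$. An index set $I$ is a *cover* if it contains $j$ or $-j$ for every $j$. For $\eta\ge0$, let

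$$
\begin{gathered}
D(I):=\{j\in I:-j\in I\},\qquad I_\eta(z):=\{j:c_j(z)\le\eta\},\\
\mathcal F_\eta[I]:=\{z: c_j(z)\ge0\ \ \forall j,\quad c_j(z)\le\eta\ \ \forall j\in I\}.
\end{gathered}
$$

Thus $I$ stands for a pair $(A,B)$ of [5], and $D(I)$ for its biactive part $A\cap B$. Let $\mathcal F_\eta$ be the union of the sets $\mathcal F_\eta[I]$ over all covers. Then $\mathcal F_0$ is the feasible set of (1).

Consider pairs $(\bar z,\bar u)$ satisfying

$$
\bar z\in\mathcal F_0,\qquad \nabla f(\bar z)=\sum_j\bar u_j\nabla c_j,\qquad \bar u_j=0\quad\forall j\notin I_0(\bar z).
\tag{2}
$$

Such a pair, and the point $\bar z$, are *M-stationary* if $\bar u_j\ge0$ whenever $\bar u_j\bar u_{-j}\ne0$. A feasible point $\bar z$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ for all $d$ tangent to $\mathcal F_0$ at $\bar z$. It is well known [10] that this follows from (2) and

$$
\bar u_j\ge0\qquad\forall j\in D(I_0(\bar z)).
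\tag{3}
$$

Indeed, at feasible $z$ near $\bar z$, complementarity gives $c_j(z)=0$ for $j\in I_0(\bar z)\setminus D(I_0(\bar z))$. Hence $\nabla f(\bar z)^T(z-\bar z)=\sum_j\bar u_jc_j(z)\ge0$.

Let $R(z,u)\ge0$ be continuous and vanish exactly at the M-stationary pairs. The *error bound* holds at such a pair if, for some $\tau,\gamma>0$,

$$
\|(z,u)-(\bar z,\bar u)\|\le\tau R(z,u)^\gamma\qquad\text{for all }(z,u)\text{ near }(\bar z,\bar u).
\tag{4}
$$

Let $\theta$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$, with $\theta(0)=0$ and $\lim_{t\downarrow0}t^\gamma/\theta(t)=0$ for every $\gamma>0$. (That $\theta$ vanishes at zero is implicit in the identification property used in [5].)

We fix $\epsilon>0$ and assume the uniform LICQ:

**H1.** For every $z\in\mathcal F_\epsilon$, the vectors $\nabla c_j$, $j\in I_\epsilon(z)$, are linearly independent.

Hoffman's bound [6] states that for each matrix $M$ there is $h>0$ such that

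$$
\operatorname{dist}(z,\{y:My\le b\})\le h\,\|\max\{0,Mz-b\}\|_\infty
\tag{5}
$$

for all $z$ and all $b$ for which the polyhedron is nonempty. There are finitely many covers, so one $h$ serves all the nonempty sets $\mathcal F_\eta[I]$.

We state the algorithm with zero termination tolerances. Cases (a) and (b) of Step 2 in [4, 5] are merged in our notation.

**THE MODIFIED $\epsilon$-ACTIVE SET ALGORITHM.**

**Step 0.** Choose $\beta,\sigma,\omega\in(0,1)$, $\kappa,\chi>0$, $\epsilon_0\in[0,\epsilon]$, $\nu_0\ge0$, a threshold $\bar\epsilon\in(0,\epsilon)$, a cover $I^0$, and $z^0\in\mathcal F_{\epsilon_0}[I^0]$. Set $k:=0$.

**Step 1.** By approximately minimizing $f$ over $\mathcal F_{\epsilon_k}[I^k]$, find a point $\hat z^k$ of this set and multipliers $u^k$ such that

$$
\begin{gathered}
f(\hat z^k)\le f(z^k),\qquad
\Big\|\nabla f(\hat z^k)-\sum_ju^k_j\nabla c_j\Big\|_1\le\chi\nu_k,\\
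u^k_j=0\quad\forall j\notin\hat I^k:=I_{\epsilon_k}(\hat z^k).
\end{gathered}
\tag{6}
$$

**Step 2.** Compute the sign violation

$$
\mu_k:=\max\big(\{0\}\cup\{-u_j^k:j\in D(\hat I^k)\}\big).
\tag{7}
$$

*Case (a/b): $\mu_k>\nu_k$.* Choose an index $j\in D(\hat I^k)$ to release and a direction $d^k$ with

$$
\|d^k\|_\infty\le1,\qquad \hat z^k+d^k\in\mathcal F_{\epsilon_k}[\hat I^k\setminus\{j\}],\qquad s_k:=-\nabla f(\hat z^k)^Td^k\ge\kappa\mu_k.
\tag{8}
$$

Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(\hat z^k+td^k)\le f(\hat z^k)-\sigma ts_k$. Set $\tilde z^k:=\hat z^k+t_kd^k$ and $\nu_{k+1}:=\nu_k$.

*Case (c): $\mu_k\le\nu_k$.* Put

$$
\Theta_k:=\theta(R(\hat z^k,u^k)),\qquad \bar I^k:=I_{\Theta_k}(\hat z^k),\qquad
\bar\epsilon_k:=\max\big(\{\epsilon_k\}\cup\{c_j(\hat z^k):j\in\bar I^k\}\big),
$$

and test whether

$$
\hat I^k\subseteq\bar I^k\subseteq I_\epsilon(\hat z^k),\qquad D(\hat I^k)\ne D(\bar I^k),\qquad\bar\epsilon_k<\bar\epsilon.
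\tag{9}
$$

If (9) holds, raise $\epsilon_k$ to $\bar\epsilon_k$, recompute $\hat I^k$, halve $\bar\epsilon$, and repeat Step 2. If it fails and $\epsilon_k=\nu_k=0$, stop. Otherwise set $\tilde z^k:=\hat z^k$ and $\nu_{k+1}:=\omega_k\nu_k$, with any $\omega_k\in(0,\omega]$.

**Step 3.** Choose $\epsilon_{k+1}\in[0,\epsilon_k]$, with $\epsilon_{k+1}\le\omega\epsilon_k$ if Step 2 ended in case (c). Choose a cover $I^{k+1}\subseteq I_{\epsilon_k}(\tilde z^k)$, and let $z^{k+1}$ be the projection of $\tilde z^k$ onto $\mathcal F_{\epsilon_{k+1}}[I^{k+1}]$. Increase $k$ by one and return to Step 1.

We check that the steps can be carried out.

- In Step 1, a minimizer of the subproblem will do if there is one. Like [5, Thm. 2.1], our theorem presupposes that this step succeeds.
- A repetition of Step 2 preserves (6) and $\epsilon_k\le\epsilon$, and it makes $\hat I^k\supseteq\bar I^k$. The first two conditions in (9) are then incompatible, so there is no second repetition.
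- For (8), take $j\in D(\hat I^k)$ with $u_j^k=-\mu_k$. By H1, there is $e$ with $\nabla c_j^Te=1$ and $\nabla c_l^Te=0$ for the other $l\in I_\epsilon(\hat z^k)$. Only finitely many such systems occur, so we can take $\|e\|_\infty\le\rho$ for a constant $\rho$. Fix $\alpha>0$ with $\alpha\rho\le1$ and $\alpha\rho\max_l\|\nabla c_l\|_1\le\epsilon$. Then $d^k=\alpha e$ meets the first two conditions in (8), and (6) gives $s_k\ge\alpha(\mu_k-\rho\chi\nu_k)$. Thus (8) is solvable whenever $\chi\le1/(2\rho)$ and $\kappa\le\alpha/2$.
- The polyhedron in Step 3 is nonempty. The least $\eta\ge0$ with $\mathcal F_\eta[I^{k+1}]\neq\emptyset$ exists by linear programming, and $\eta\le\epsilon$. Take $z$ in this set and use H1 to solve $\nabla c_j^Td=-c_j(z)$, $j\in I_\epsilon(z)$. Then $z+td\in\mathcal F_{(1-t)\eta}[I^{k+1}]$ for small $t>0$, so $\eta=0$.

Let $\mathcal K$ and $\mathcal K'$ be the sets of iterations that enter Step 3 from case (a/b) and from case (c), respectively. Let $\bar{\mathcal K}$ be the set of iterations that repeat Step 2. Our regularity condition is:

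**H2.** The sequence $\{f(\hat z^k)\}$ is bounded below, $f$ is Lipschitz continuous with constant $L$ on a set containing $\{z^k\}$ and $\{\tilde z^k\}$, and $\nabla f$ is uniformly continuous on the union of the segments $[\hat z^k,\hat z^k+d^k]$, $k\in\mathcal K$.

If $\{\hat z^k\}$ is bounded, then by (5) and (8) all these points lie in one ball, and H2 holds automatically.

**THEOREM 2.1.** *Assume H1, and consider a run of the algorithm stated above.*

(a) *Suppose that $\epsilon_0,\nu_0>0$, that H2 holds, and that (4) holds at each M-stationary pair $(\bar z,\bar u)$ with $\bar z$ not B-stationary. Then $\mathcal K'$ is infinite, $\epsilon_k\to0$, $\nu_k\downarrow0$, and all cluster points of $\{\hat z^k\}$ are M-stationary. If $\bar{\mathcal K}$ is finite, all cluster points of $\{\hat z^k\}_{k\in\mathcal K'}$ are B-stationary. If $\bar{\mathcal K}$ is infinite, all cluster points of $\{\hat z^k\}_{k\in\bar{\mathcal K}}$ are B-stationary.*

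(b) *Suppose that $\epsilon_0=\nu_0=0$ and $f$ is quadratic. Then $\hat z^k$ is B-stationary for some $k<3^m$.*

*Proof.* (a) Since $\nu_k>0$, the run is infinite. We write $\epsilon_k,\hat I^k,\mu_k$ for the values on entering Step 3, and $\lambda_k\ge0$ for the amount by which that step lowers the tolerance $\epsilon_k$.

*The sign violation tends to zero.* Each increase of the tolerance is less than $\bar\epsilon$, which is then halved. The increases therefore have a finite sum. As the tolerance stays nonnegative, $\sum_k\lambda_k<\infty$ and $\{\epsilon_k\}$ converges. The point $\tilde z^k$ violates each constraint of the polyhedron in Step 3 by at most $\lambda_k$, so (5) and (6) give

$$
f(\hat z^{k+1})\le f(z^{k+1})\le f(\tilde z^k)+Lh\lambda_k.
\tag{10}
$$

Here $f(\tilde z^k)\le f(\hat z^k)-\sigma t_ks_k$ on $\mathcal K$, and $\tilde z^k=\hat z^k$ on $\mathcal K'$. Summing (10) yields $\sum_{k\in\mathcal K}t_ks_k<\infty$.

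Fix $\eta>0$. By H2, there is $\bar t\in(0,1]$ such that

$$
\|\nabla f(\hat z^k+td^k)-\nabla f(\hat z^k)\|_1\le(1-\sigma)\eta\qquad\forall k\in\mathcal K,\ t\in[0,\bar t].
$$

If $s_k\ge\eta$, the mean value theorem shows that every $t\le\bar t$ passes the line search test, so $t_ks_k\ge\beta\bar t\eta$. Hence only finitely many $k\in\mathcal K$ have $s_k\ge\eta$.

If $\mathcal K'$ were finite, $\nu_k$ would eventually equal a constant $\nu>0$, and (8) would give $s_k>\kappa\nu$ for all large $k$. So $\mathcal K'$ is infinite and $\nu_k\downarrow0$. On $\mathcal K'$ we have $(1-\omega)\epsilon_k\le\lambda_k$ and $\mu_k\le\nu_k$, while on $\mathcal K$ we have $\mu_k\le s_k/\kappa$. Consequently, along the whole sequence,

$$
\epsilon_k\to0,\qquad\mu_k\to0.
\tag{11}
$$

*Passage to the limit.* Let $\hat z^k\to\bar z$ along a subsequence, and consider only large $k$ in it. By (11), $\bar z$ is feasible and $\hat I^k\subseteq I^*:=I_0(\bar z)$. The gradients indexed by $I^*$ are independent, so (6) shows that $u^k$ converges to some $\bar u$ satisfying (2). If $\bar u_j\bar u_{-j}\ne0$, then $j\in D(\hat I^k)$, so $u_j^k\ge-\mu_k$ and $\bar u_j\ge0$. Thus $(\bar z,\bar u)$ is M-stationary. In particular, $R(\hat z^k,u^k)\to0$ and $\Theta_k\to0$.

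Now let the subsequence lie in $\mathcal K'$ if $\bar{\mathcal K}$ is finite, and in $\bar{\mathcal K}$ otherwise. Suppose that $\bar z$ is not B-stationary. By (4) and the choice of $\theta$,

$$
c_j(\hat z^k)\le\|\nabla c_j\|\,\tau R(\hat z^k,u^k)^\gamma\le\Theta_k\qquad\forall j\in I^*.
$$

The other $c_j(\hat z^k)$ have positive limits, so $\bar I^k=I^*$. We claim that

$$
D(\hat I^k)=D(I^*).
\tag{12}
$$

If $k\in\bar{\mathcal K}$, this holds because the repetition made $\hat I^k\supseteq\bar I^k$. If $\bar{\mathcal K}$ is finite, then $\bar\epsilon$ is eventually constant, whereas $\bar\epsilon_k\to0$. The first and third conditions in (9) therefore hold. Since $k\in\mathcal K'$, the second must fail, which is (12).

Now (7), (11), and (12) give (3). So $\bar z$ is B-stationary, a contradiction.

(b) Until case (c) is first entered, we have $\epsilon_k=\nu_k=0$ and $z^{k+1}=\tilde z^k$. Up to that moment, therefore, $f(\hat z^k)$ strictly decreases and $(\hat z^k,u^k)$ satisfies (2). If two of these iterates $x,y$ had the same active set, (2) would make both $\nabla f(x)$ and $\nabla f(y)$ orthogonal to $y-x$. As $f$ is quadratic, this would give

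$$
f(y)-f(x)=\tfrac12\big(\nabla f(x)+\nabla f(y)\big)^T(y-x)=0.
$$

So the active sets are distinct. There are $3^m$ covers, and hence case (c) is entered at some $k<3^m$. At that moment $\mu_k=0$, which is (3) for $(\hat z^k,u^k)$. $\square$

Much of the theorem survives under weaker direction rules. Part (b) uses only $s_k>0$. To show that $\mathcal K'$ is infinite, it suffices that $s_k\ge\kappa\nu_k$, which allows any biactive multiplier below $-\nu_k$ to be released. It also suffices that $s_k\ge\kappa\epsilon_k\nu_k$, if $\epsilon_k$ stays positive and is lowered only after case (c). Under either rule, the same proof gives $\epsilon_k,\nu_k\to0$ and the B-stationarity assertion for finite $\bar{\mathcal K}$, because $\mu_k\le\nu_k$ on $\mathcal K'$. The assertions about the whole sequence and about infinite $\bar{\mathcal K}$ use the bound $s_k\ge\kappa\mu_k$ in (8), and we do not claim them without it.

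We finish with an example in which $\bar{\mathcal K}$ is empty and $\{\hat z^k\}$ has a cluster point that is not B-stationary. Let $(G_1,H_1,G_2,H_2)(z)=(z_1,z_2,z_3,z_4)$ and

$$
f(z)=z_2^2-z_2+\big(z_1(1-z_1)-2z_2\big)^2+(z_3-z_4)^2.
$$

Then H1 holds. The M-stationary points have $z_3=z_4=0$, with $(z_1,z_2)$ equal to $(0,0)$, $(\frac12,0)$, $(1,0)$, or $(0,\frac1{10})$. Let $R$ be the distance to the four corresponding pairs, so that (4) holds with $\tau=\gamma=1$. The origin is not B-stationary, since $(0,1,0,0)$ is a feasible descent direction there.

For $0<\eta<\frac18$, let $x_-(\eta)<x_+(\eta)$ be the roots of $x(1-x)=2\eta$. Both exceed $\eta$. Put

$$
P_\eta:=(x_-(\eta),\eta,0,\eta),\qquad Q_\eta:=(x_+(\eta),\eta,0,0).
$$

Both points have $\eta$-active set $I=\{-1,2,-2\}$, and

$$
\begin{aligned}
f(P_\eta)&=2\eta^2-\eta,&\nabla f(P_\eta)&=(0,\,2\eta-1,\,-2\eta,\,2\eta),\\
f(Q_\eta)&=\eta^2-\eta,&\nabla f(Q_\eta)&=(0,\,2\eta-1,\,0,\,0).
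\end{aligned}
$$

We use the gradient components as multipliers, so the residual in (6) is zero. Take $\kappa=\omega=\frac12$, a small $\epsilon_0=\nu_0$, $I^0=I$, and $z^0=\hat z^0=Q_{\epsilon_0}$. Halve both tolerances after case (c), keep them otherwise, and always choose $I^{k+1}=I_{\epsilon_k}(\tilde z^k)$. The following two iterations can then alternate forever.

1. Suppose $\hat z^k=Q_{2\eta}$ and $\epsilon_k=\nu_k=2\eta$. Then $\mu_k=0$, so case (c) applies. For small $\epsilon_0$, the pair $(\hat z^k,u^k)$ is close to the M-stationary pair at $(1,0,0,0)$, so $\Theta_k<\frac12$. Hence $\bar I^k\subseteq\hat I^k$ and (9) fails. Step 3 gives $z^{k+1}=(x_+(2\eta),\eta,0,0)$, with value $5\eta^2-\eta>f(P_\eta)$. So Step 1 may return $P_\eta$.

2. Suppose $\hat z^k=P_\eta$ and $\epsilon_k=\nu_k=\eta$. Then $\mu_k=2\eta$, and we release $G_2$ along $d^k=(0,0,1,0)$. The next polyhedron contains $Q_\eta$ and lies in the slab $0\le z_2\le\eta$, on which $Q_\eta$ minimizes $f$. So Step 1 may return $Q_\eta$.

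This run is bounded, satisfies all hypotheses of Theorem 2.1(a), and never repeats Step 2. The iterates indexed by $\mathcal K'$ converge to the B-stationary point $(1,0,0,0)$, but those indexed by $\mathcal K$ converge to the origin.
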